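\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\fm}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\bcirc}{bcirc}

\title{An Almost Optimal Predefined Order for Block Kaczmarz Methods for Tensor Linear Systems under the t-product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
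\maketitle

\begin{abstract}
Block Kaczmarz methods usually choose their blocks greedily or at random, because the cyclic order can be much slower. Suppose that there are $m$ blocks and that the sum of their projectors has smallest nonzero eigenvalue $\lambda$. On a consistent system, greedy and random selection reduce the error by a constant factor in $O(m/\lambda)$ steps, whereas the cyclic order can need about $m^3/\lambda$. In this paper, we construct one explicit periodic order, depending only on $m$, that needs at most
\[
m^{o(1)}\max\bigl\{m/\lambda,\ m^{3/2}/\sqrt{\lambda}\bigr\}
\]
steps for every tensor under the t-product, whatever its dimensions and block sizes. It therefore matches the greedy and randomized bounds up to $m^{o(1)}$ whenever $\lambda\le 1/m$. For $\lambda\le m/32$ and blocks of unrestricted size, the bound is worst-case optimal among predefined orders up to the factor $m^{o(1)}$. If the number of frontal slices is also unrestricted, this remains true for orders tailored to the tensor. The factor $m^{o(1)}$ drops to $O(\log^4 m)$ if $\lambda$ is known and convex combinations with $O(\log m)$ stored iterates are allowed. The order also yields a deterministic extended Kaczmarz method that converges linearly to $\fm A^\dagger*\fm B$ on inconsistent systems.
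\end{abstract}

\section{Introduction}\label{sec:intro}

We consider the possibly inconsistent tensor linear system
\begin{equation}\label{eq:system}
\fm A*\fm X=\fm B,\qquad \fm A\in\R^{N_1\times N_2\times N_3},\quad \fm B\in\R^{N_1\times K\times N_3},
\end{equation}
where $*$ is the t-product of Kilmer and Martin \cite{KM}. The goal is its minimum-norm least-squares solution $\fm X_*=\fm A^\dagger*\fm B$.

For matrices, the randomized Kaczmarz method \cite{SV} and its extension to inconsistent systems \cite{ZF} converge linearly in expectation, as do their block versions \cite{NT,NZZ}. These methods were carried over to the t-product in \cite{MM,HZ}. Given a partition $J_1,\dots,J_m$ of the horizontal slices, a block step on a consistent system multiplies the error by a projector:
\[
\fm X^{(t)}-\fm X_*=(\fm I-\fm P_{w_t})*(\fm X^{(t-1)}-\fm X_*),\qquad \fm P_i=(\fm A_{J_i,:,:})^\dagger*\fm A_{J_i,:,:}.
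\]
Let $\lambda$ be the smallest nonzero eigenvalue of $\fm P_1+\dots+\fm P_m$. Averaged over $i$, a step removes at least the fraction $\lambda/m$ of the squared error. Hence the greedy rule, which takes the block that removes the most, has convergence factor at most $1-\lambda/m$. The same holds in expectation for uniform sampling; see \cite{GO}.

Mabiala and Tondji \cite{MT} recently proposed a tensor extended Kaczmarz method whose blocks are driven by the residual, and they argue for its advantage over methods with static, predefined blocks. Residual-driven selection requires the whole residual at every step. It is therefore natural to ask how much is lost when the blocks \emph{and their order} are fixed in advance.

The t-product gives this question a particular form. In the Fourier domain, \eqref{eq:system} splits into $N_3$ matrix systems, and one sequence of blocks has to serve all of them. As $N_3$ grows, choosing an order for a single tensor becomes the problem of choosing one order for all matrices at once.

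The known guarantees for such orders are much weaker than $m/\lambda$. The cyclic order needs $O(m^3/\lambda)$ steps to gain a constant factor. Sun and Ye \cite{SY} showed that this loss of $m^2$ does occur, and it persists for symmetric sweeps \cite{XXS}. The same loss appears for systematic-scan Gibbs samplers \cite{GM}. Matrix-dependent bounds for the cyclic order are given in \cite{OZ15,YD}. Oswald and Zhou \cite{OZ17} obtained better permutations from the paving theorem, but these depend on the matrix. The access schemes of tomography \cite{HM} are designed for one geometry. We are not aware of an earlier deterministic, matrix-independent order that has been proved to improve on $m^3/\lambda$ by a power of $m$ for arbitrary blocks.

We determine the optimal behaviour up to a subpolynomial factor. Put
\begin{equation}\label{eq:tau}
\tau(m,\lambda):=\max\Bigl\{\frac m\lambda,\ \frac{m^{3/2}}{\sqrt\lambda}\Bigr\}.
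\end{equation}
\begin{enumerate}
\item One explicit periodic order gains a constant factor every $e^{O(\sqrt{\log m})}\,\tau(m,\lambda)$ steps, for every system and every $\lambda$ (Theorem~\ref{thm:main}). It uses only plain projections. The bound holds in operator norm, in any Hilbert space. It leads to a deterministic extended method for \eqref{eq:system} (Theorem~\ref{thm:ext}).
\item If $\lambda$ is known and convex combinations with $O(\log m)$ stored iterates are allowed, then $O(\log^4m)\,\tau(m,\lambda)$ steps suffice (Theorem~\ref{thm:check}).
\item For $\lambda\le m/32$ and unrestricted block sizes, every predefined order needs $\Omega(\tau(m,\lambda))$ steps in the worst case, even with convex combinations. A single tensor with exponentially many frontal slices is hard for all orders of a given length (Theorem~\ref{thm:lower}).
\end{enumerate}
Thus, for $\lambda\le\min\{1/2,m/32\}$, the worst-case advantage of greedy selection over the best predefined order is $\max\{1,\sqrt{m\lambda}\}$ up to a factor $m^{o(1)}$, instead of the factor $m^2$ seen with the cyclic order.

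The comparison concerns a fixed partition, and the variable blocks of \cite{MT} are not analysed here. For blocks consisting of one slice, the upper bounds apply, but our lower bound is weaker. The constants are large, and we make no claim about running times. Methods with momentum form a different class: Chebyshev iteration on $\sum_i\fm P_i$ needs $O(m^{3/2}/\sqrt\lambda)$ block evaluations for every $\lambda$. For $\lambda\ge1/m$, our order attains this accelerated count, up to $m^{o(1)}$, without momentum and without knowing $\lambda$.

The construction has two ingredients. Nested palindromes force the squared distance between any two iterates in a period to be bounded by a small multiple of the squared error lost between them. Sweeps taken from the multiplication table of a finite field then force an average of the iterates to be close to every block's solution set.

Several tools are borrowed. Inequalities of the first kind were used by Sakai \cite{Sakai} to prove convergence of products of projections. The nesting resembles Bennett's reversible simulation \cite{Bennett} and concatenated dynamical decoupling \cite{KL}. Finite-field multiplication is a standard source of pairwise independence, and our dyadic estimates are of Rademacher--Menshov type. The chain in our lower bound is the deterministic construction of Woodworth and Srebro \cite{WS}, adapted to exact block projections. The upper bounds are the main new contribution.

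Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:alg} presents the order and the algorithm and proves the upper bounds. Section~\ref{sec:ex} gives the worst-case examples, and Section~\ref{sec:concl} concludes.

\section{Notations and preliminaries}\label{sec:prelim}

\subsection{Basic notation}

We write $[m]=\{1,\dots,m\}$ and always assume $m\ge2$. A \emph{word} is a finite sequence of elements of $[m]$. A \emph{factor} of a word consists of consecutive letters, while a \emph{subsequence} need not. A \emph{palindrome} is a word equal to its reversal.

\begin{definition}\label{def:family}
Let $\lambda>0$ and $L\ge1$. A \emph{$(\lambda,L)$-family} consists of self-adjoint operators $M_1,\dots,M_m$ on a nonzero real Hilbert space such that
\[
0\preceq M_i\preceq\Id,\qquad \lambda\,\Id\preceq M_1+\dots+M_m\preceq L\,\Id .
\]
We put $Q_i=\Id-M_i$, and $Q_w=Q_{w_t}\cdots Q_{w_1}$ for a word $w=w_1\dots w_t$.
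\end{definition}

Orthogonal projectors are the main example. Necessarily $\lambda\le\min\{m,L\}$, and $L=m$ is always admissible. We use the parameters
\[
b=\lceil\log_2m\rceil,\qquad q=2^b,\qquad k=\lceil\sqrt{2b}\,\rceil,\qquad \Lambda(m)=400\,k\,b^2\,4^k=e^{O(\sqrt{\log m})},
\]
so that $m\le q<2m$. We also put $\tau_L=\min\{\tau(m,\lambda),\,mL/\lambda\}$.

\begin{lemma}\label{lem:psd}
If $0\preceq S\preceq\Id$, then for every $x$,
\[
\|x-Sx\|^2\le\|x\|^2-\|Sx\|^2\qquad\text{and}\qquad\ip{Sx}{(\Id-S)Sx}\le\|x\|^2-\|Sx\|^2 .
\]
\end{lemma}

\begin{proof}
On $[0,1]$, both $(1-s)^2$ and $s^2(1-s)$ are at most $1-s^2$. Apply the spectral theorem.
\end{proof}

\subsection{Tensor preliminaries}

Calligraphic letters denote real third-order tensors, with the Frobenius inner product. The sub-tensors formed by the horizontal slices in $J$ and by the lateral slices in $U$ are $\fm A_{J,:,:}$ and $\fm A_{:,U,:}$. Let $\bcirc(\fm A)$ be the block circulant matrix of the frontal slices. The product $\fm A*\fm X$ is obtained by applying $\bcirc(\fm A)$ to the stacked frontal slices of $\fm X$ \cite{KM}. The transpose, pseudoinverse, eigenvalues and spectral norm of a tensor correspond to those of this matrix. We assume $\fm A\neq0$, write $\ran(\fm A)$ for the range of $\fm X\mapsto\fm A*\fm X$, and put $\kappa=\|\fm A\|_2\|\fm A^\dagger\|_2$.

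\medskip\noindent
\textbf{Fact 1} \cite{KM,MM}. Let $\widehat A_0,\dots,\widehat A_{N_3-1}$ be the frontal slices of the discrete Fourier transform of $\fm A$ along the third mode. Products and pseudoinverses act on these Fourier slices one at a time, and $\|\fm A\|_F^2=N_3^{-1}\sum_\ell\|\widehat A_\ell\|_F^2$. Any matrices with $\widehat A_{-\ell}=\overline{\widehat A_\ell}$, with indices modulo $N_3$, are the Fourier slices of a real tensor.

\medskip\noindent
\textbf{Fact 2.} Let $J_1,\dots,J_m$ partition $[N_1]$ and let $U_1,\dots,U_{m'}$ partition $[N_2]$. The tensors
\[
\fm P_i=(\fm A_{J_i,:,:})^\dagger*\fm A_{J_i,:,:},\qquad \fm P'_j=\fm A_{:,U_j,:}*(\fm A_{:,U_j,:})^\dagger
\]
act as orthogonal projectors. The ranges of the $\fm P_i$ span $\ran(\fm A^\top)$, and those of the $\fm P'_j$ span $\ran(\fm A)$. This is the corresponding matrix fact applied to $\bcirc(\fm A)$.

\medskip
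The \emph{row gap} $\lambda_r$ and the \emph{column gap} $\lambda_c$ are the smallest nonzero eigenvalues of $\sum_i\fm P_i$ and $\sum_j\fm P_j'$. By Fact~2, the $\fm P_i$ form a $(\lambda_r,m)$-family on $\ran(\fm A^\top)$, and the $\fm P'_j$ form a $(\lambda_c,m')$-family on $\ran(\fm A)$.

\section{The TPBEK algorithm}\label{sec:alg}

We first construct the order. Identify $\{0,\dots,q-1\}$ with the field $\F_q$ so that addition $\oplus$ is bitwise addition modulo two, and write $\odot$ for multiplication. Let $\iota(i)=1+(i\bmod m)$, so that every element of $[m]$ has one or two preimages in $\F_q$. Reading the multiplication table row by row gives the letters
\[
u_{\alpha q+j}=\iota(\alpha\odot j),\qquad 0\le\alpha,j<q .
\]
A \emph{dyadic interval} is a set of positions $\{r2^h,\dots,(r+1)2^h-1\}\subseteq\{0,\dots,q^2-1\}$.

Put $h_l=\min\{lk,2b\}$ for $0\le l\le k$, so that $h_0=0$ and $h_k=2b$. Each dyadic interval of length $2^{h_l}$ is assigned a \emph{level-$l$ word} as follows.
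\begin{itemize}
\item The level-$0$ word of $\{p\}$ is the letter $u_p$.
\item For $l\ge1$, let $W_1,\dots,W_r$ be the level-$(l-1)$ words of the subintervals of length $2^{h_{l-1}}$, from left to right. Here $r\le2^k$. The level-$l$ word is
\[
W_1W_2\cdots W_r\,W_r\cdots W_2W_1 .
\]
We call these $2r$ words its \emph{children}.
\end{itemize}
All level words are palindromes. Let $\Omega_m$ be the unique level-$k$ word, which has length $2^kq^2=m^{2+o(1)}$. Our order is its periodic repetition
\[
\omega^{(m)}=\Omega_m\Omega_m\Omega_m\cdots .
\]
For $m=4$, the rows of the table are $1111$, $1234$, $1342$ and $1423$. The level-$1$ words are $W_1=11111111$, $W_2=12344321$, $W_3=13422431$ and $W_4=14233241$, and $\Omega_4=W_1W_2W_3W_4W_4W_3W_2W_1$.

Using this order in both halves of the block extended iteration \cite{NZZ,HZ} gives the following method.

\begin{center}
\begin{tabular*}{0.95\textwidth}{l}
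\toprule
\textbf{Algorithm 1:} Tensor Palindromic Block Extended Kaczmarz (TPBEK)\\
\midrule
\quad\textbf{Input}: $\fm A$, $\fm B$, partitions $J_1,\dots,J_m$ and $U_1,\dots,U_{m'}$ with $m,m'\ge2$.\\[2pt]
\quad\textbf{Initialize}: $\fm X^{(0)}=0$ and $\fm Z^{(0)}=\fm B$.\\[2pt]
\quad\textbf{for} $t=1,2,\dots$ \textbf{do}\\[2pt]
\quad\qquad Set $U=U_j$ with $j=\omega^{(m')}_t$, and $J=J_i$ with $i=\omega^{(m)}_t$.\\[2pt]
\quad\qquad $\fm Z^{(t)}=\fm Z^{(t-1)}-\fm A_{:,U,:}*(\fm A_{:,U,:})^\dagger*\fm Z^{(t-1)}$\\[2pt]
\quad\qquad $\fm X^{(t)}=\fm X^{(t-1)}+(\fm A_{J,:,:})^\dagger*\bigl(\fm B_{J,:,:}-\fm Z^{(t)}_{J,:,:}-\fm A_{J,:,:}*\fm X^{(t-1)}\bigr)$\\[2pt]
\quad\textbf{end}\\
\bottomrule
\end{tabular*}
\end{center}

The analysis rests on two lemmas about an arbitrary $(\lambda,L)$-family. The first uses only the palindromes, and the second uses only the table.

\begin{lemma}[Displacement]\label{lem:disp}
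Let $C=4k2^k$. For every factor $w$ of $\Omega_m$ and every $x$,
\[
\|x-Q_wx\|^2\le C\bigl(\|x\|^2-\|Q_wx\|^2\bigr).
\]
\end{lemma}

\begin{proof}
Every level word $W$ satisfies $0\preceq Q_W\preceq\Id$. At level $0$ this is the hypothesis. At higher levels, $W$ is a word $V$ followed by its reversal, so $Q_W=Q_V^*Q_V$ with $\|Q_V\|\le1$.

A level word has at most $2^{k+1}$ children. By induction, a proper prefix or suffix of a level-$l$ word is a concatenation of at most $l2^{k+1}$ level words. Now consider the smallest level word in the nesting that contains the given occurrence of $w$. Unless $w$ is a single letter, it consists of a proper suffix of a child, some complete children, and a proper prefix of a child, any of which may be empty. Thus $w$ is a concatenation of
\[
n\le 2(k-1)2^{k+1}+2^{k+1}\le C
\]
level words. Let $x=z_0,z_1,\dots,z_n=Q_wx$ be the iterates between them. The Cauchy--Schwarz inequality and Lemma~\ref{lem:psd} give
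\[
\|z_0-z_n\|^2\le n\sum_{i=1}^n\|z_{i-1}-z_i\|^2\le n\bigl(\|z_0\|^2-\|z_n\|^2\bigr).\qedhere
\]
\end{proof}

For a general word, the same argument gives only its length in place of $C$. Here $C$ is subpolynomial in the length.

\begin{lemma}[Averaging]\label{lem:avg}
There are a power of two $R\in[2,q]$ and a number $\Gamma\ge1$, depending only on $m,\lambda,L$, such that
\begin{equation}\label{eq:cost}
Rq\,\Gamma\le100\,b^2\tau_L
\end{equation}
and the following holds. Let $I$ be a dyadic interval of length $Rq$, and let $x$ and $y_p$, $p\in I$, be vectors. For $I'\subseteq I$ put $\diam(I')=\max_{p,p'\in I'}\|y_p-y_{p'}\|$. Suppose that
\begin{enumerate}
\item[\rm(a)] $\|y_p-x\|^2\le\Delta$ for all $p\in I$;
\item[\rm(b)] $\sum_{p\in I}\ip{y_p}{M_{u_p}y_p}\le\Delta$;
\item[\rm(c)] for each $h\in[b]$, the sum of $\diam(I')^2$ over the dyadic intervals $I'\subseteq I$ of length $2^h$ is at most $\Delta$.
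\end{enumerate}
Then $\|x\|^2\le\Gamma\Delta$.
\end{lemma}

\begin{proof}
We show that, for every power of two $R\in[2,q]$, the hypotheses imply
\begin{equation}\label{eq:two}
\|x\|\le\Bigl(1+\frac{3b}{R}\sqrt{\frac q\lambda}\Bigr)\sqrt\Delta
\qquad\text{and}\qquad
\|x\|\le4b\sqrt{\frac{L\Delta}{\lambda}} ,
\end{equation}
and we choose $R$ at the end. Write $y_{\alpha,j}=y_{\alpha q+j}$ and $\widetilde M_i=M_{\iota(i)}$. Then
\[
\lambda\,\Id\preceq\sum_{i\in\F_q}\widetilde M_i\preceq2L\,\Id .
\]
The interval $I$ consists of $R$ rows of the table. Sums over $\alpha$ below run over those rows with $\alpha\ne0$. Their number $r$ satisfies $R/2\le r\le q$. Define
\[
\bar y_i=\frac1r\sum_\alpha y_{\alpha,\,\alpha^{-1}\odot i}\quad(i\in\F_q),\qquad v=\frac1q\sum_{i\in\F_q}\bar y_i .
\]
Thus $\bar y_i$ averages the vectors at the positions where these rows show $i$. By convexity, (a) and (b) give
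\begin{equation}\label{eq:convex}
\|v-x\|\le\sqrt\Delta,\qquad \sum_i\ip{\bar y_i}{\widetilde M_i\bar y_i}\le\frac\Delta r\le\frac{q\Delta}{r^2}.
\end{equation}

\emph{Step 1: the Fourier coefficients of the rows.} For a vector-valued function $f$ on $\F_q$ and a character $\psi:(\F_q,\oplus)\to\{\pm1\}$, put $\widehat f(\psi)=q^{-1}\sum_jf(j)\psi(j)$. Parseval's identity reads
\[
\sum_\psi\|\widehat f(\psi)\|^2=\frac1q\sum_j\|f(j)\|^2 .
\]
Let $\widehat y_\alpha$ be the transform of $j\mapsto y_{\alpha,j}$. For $0\le l<b$, let $\Psi_l$ consist of the characters for which $l$ is the least index with $\psi(2^l)=-1$. These sets partition the nontrivial characters. Put $\nu(\psi)=|\Psi_l|=q/2^{l+1}$ for $\psi\in\Psi_l$. Then
\begin{equation}\label{eq:nu}
\sum_{\psi\ne1}\frac1{\nu(\psi)}=b .
\end{equation}
At $\psi\in\Psi_l$, the transform of $j\mapsto y_{\alpha,j}-y_{\alpha,j\oplus2^l}$ equals $2\widehat y_\alpha(\psi)$. The two positions in this difference lie in one dyadic interval of length $2^{l+1}$. Parseval's identity and (c) therefore give
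\[
4\sum_\alpha\sum_{\psi\in\Psi_l}\|\widehat y_\alpha(\psi)\|^2\le\frac1q\sum_\alpha\sum_j\|y_{\alpha,j}-y_{\alpha,j\oplus2^l}\|^2\le\frac{2^{l+1}}q\,\Delta .
\]
Multiplying by $q/2^{l+1}$ and summing over $l$, we obtain
\begin{equation}\label{eq:energy}
\sum_\alpha\sum_{\psi\ne1}\nu(\psi)\|\widehat y_\alpha(\psi)\|^2\le\frac{b\Delta}4 .
\end{equation}

\emph{Step 2: the averages $\bar y_i$ are close to $v$.} For a character $\chi$, put $\chi_\alpha(j)=\chi(\alpha\odot j)$. The transform of $i\mapsto\bar y_i$ at $\chi$ is $r^{-1}\sum_\alpha\widehat y_\alpha(\chi_\alpha)$.

For fixed $\chi\neq1$, the characters $\chi_\alpha$ are nontrivial. They are also pairwise distinct, because $\chi_\alpha\chi_{\alpha'}=\chi_{\alpha\oplus\alpha'}$. By the Cauchy--Schwarz inequality and \eqref{eq:nu},
\[
\Bigl\|\sum_\alpha\widehat y_\alpha(\chi_\alpha)\Bigr\|^2\le b\sum_\alpha\nu(\chi_\alpha)\|\widehat y_\alpha(\chi_\alpha)\|^2 .
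\]
For fixed $\alpha\ne0$, the map $\chi\mapsto\chi_\alpha$ permutes the nontrivial characters. Summing over $\chi\ne1$ and using \eqref{eq:energy} yields
\begin{equation}\label{eq:var}
\sum_i\|\bar y_i-v\|^2=\frac q{r^2}\sum_{\chi\ne1}\Bigl\|\sum_\alpha\widehat y_\alpha(\chi_\alpha)\Bigr\|^2\le\frac{b^2q\Delta}{4r^2}.
\end{equation}
Now write $v=\bar y_i+(v-\bar y_i)$. Minkowski's inequality, $\widetilde M_i\preceq\Id$, \eqref{eq:convex} and \eqref{eq:var} give
\[
\sqrt\lambda\,\|v\|\le\Bigl(\sum_i\ip{v}{\widetilde M_iv}\Bigr)^{1/2}\le\Bigl(1+\frac b2\Bigr)\frac{\sqrt{q\Delta}}r\le\frac{3b\sqrt{q\Delta}}R .
\]
Together with $\|v-x\|\le\sqrt\Delta$, this proves the first inequality in \eqref{eq:two}.

\emph{Step 3: the bound involving $L$.} Fix one row $\alpha\neq0$ in $I$. Let $j_l$ be $j$ with its lowest $l$ binary digits set to zero. Then
\[
y_{\alpha,0}=y_{\alpha,j}+\sum_{l=0}^{b-1}z_{j,l},\qquad z_{j,l}=y_{\alpha,j_{l+1}}-y_{\alpha,j_l}.
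\]
Consider a dyadic interval $I'$ of length $2^{l+1}$ in this row. On its left half $z_{j,l}=0$, and on its right half $z_{j,l}$ is one fixed vector of norm at most $\diam(I')$. The elements $\alpha\odot j$ are distinct, so (c) gives
\[
\sum_j\ip{z_{j,l}}{\widetilde M_{\alpha\odot j}z_{j,l}}\le2L\Delta .
\]
By Minkowski's inequality and (b), $\sqrt\lambda\,\|y_{\alpha,0}\|\le\sqrt\Delta+b\sqrt{2L\Delta}$. Using (a) and $L\ge\max\{1,\lambda\}$, we get $\|x\|\le(2+\sqrt2\,b)\sqrt{L\Delta/\lambda}$. This proves the second inequality in \eqref{eq:two}.

\emph{Step 4: the choice of $R$.} Let $\rho=\sqrt{q/\lambda}\ge1$. If $mL/\lambda<\tau(m,\lambda)$, take $R=2$ and $\Gamma=16b^2L/\lambda$. Then $Rq\Gamma\le64b^2mL/\lambda$. Otherwise there are two cases.
\begin{itemize}
\item If $\rho\le q$, take the least power of two $R\ge\max\{2,\rho\}$ and $\Gamma=16b^2$. Then $R\le\min\{q,2\rho\}$, and $Rq\Gamma\le32b^2q\rho\le100b^2m^{3/2}/\sqrt\lambda$.
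\item If $\rho>q$, take $R=q$ and $\Gamma=16b^2\rho^2/q^2$. Then $Rq\Gamma=16b^2q/\lambda\le32b^2m/\lambda$.
\end{itemize}
In each case \eqref{eq:cost} holds, and \eqref{eq:two} gives $\|x\|^2\le\Gamma\Delta$.
\end{proof}

\begin{theorem}[A universal order]\label{thm:main}
For every $(\lambda,L)$-family and every factor $w$ of $\omega^{(m)}$ of length $t$,
\[
\|Q_w\|^2\le2\exp\Bigl(-\frac{t}{\Lambda(m)\,\tau_L}\Bigr)\le2\exp\Bigl(-\frac{t}{\Lambda(m)\,\tau(m,\lambda)}\Bigr).
\]
\end{theorem}

\begin{proof}
Take $R$ and $\Gamma$ from Lemma~\ref{lem:avg}, and choose $l<k$ with $2^{h_l}\le Rq\le2^{h_{l+1}}$. For a dyadic interval $I$ of length $Rq$, let $V(I)$ be the concatenation, from left to right, of the level-$l$ words of its subintervals. This word is a factor of $\Omega_m$, has length $2^lRq$, and contains $(u_p)_{p\in I}$ as a subsequence. Fix one occurrence of that subsequence.

Apply the letters of $V(I)$ to a vector $x$, and let $y_p$ be the iterate just after the chosen occurrence of $u_p$. Put $D=\|x\|^2-\|Q_{V(I)}x\|^2$. The norms of the iterates do not increase, so the decreases of the squared norm over disjoint time spans sum to at most $D$.

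We check the hypotheses of Lemma~\ref{lem:avg} with $\Delta=CD$. Hypothesis (a) follows from Lemma~\ref{lem:disp}. Hypothesis (b) follows from the second inequality of Lemma~\ref{lem:psd}. Hypothesis (c) follows from Lemma~\ref{lem:disp}, because disjoint dyadic intervals occupy disjoint time spans. Hence $\|x\|^2\le C\Gamma D$, that is,
\[
\|Q_{V(I)}\|^2\le1-\frac1{C\Gamma}.
\]
The reversal of $V(I)$ has operator $Q_{V(I)}^*$, so it satisfies the same bound.

Level-$l$ words are palindromes. Therefore every level-$(l+1)$ word, and hence all of $\omega^{(m)}$, is a concatenation of words $V(I)$ and their reversals. A factor of length $t$ contains at least $t/(2^kRq)-2$ complete pieces of this kind, and its other letters have operators of norm at most one. Thus
\[
\|Q_w\|^2\le\exp\Bigl(\frac2{C\Gamma}-\frac t{C2^kRq\Gamma}\Bigr).
\]
Finally, $C\Gamma\ge32$, and $C2^kRq\Gamma\le\Lambda(m)\tau_L$ by \eqref{eq:cost}.
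\end{proof}

The number $R$ enters only the proof, so the same order works for all $\lambda$ and $L$. We now return to Algorithm~1. Put
\[
T_r=\Lambda(m)\,\tau(m,\lambda_r),\qquad T_c=\Lambda(m')\,\tau(m',\lambda_c),\qquad \fm B^\perp=\fm B-\fm A*\fm X_* .
\]

\begin{lemma}[Convergence of the $\fm Z$-iterates]\label{lem:z}
For all $t\ge0$, the tensor $\fm Z^{(t)}-\fm B^\perp$ lies in $\ran(\fm A)$, and
\[
\|\fm Z^{(t)}-\fm B^\perp\|_F^2\le2e^{-t/T_c}\|\fm A*\fm X_*\|_F^2 .
\]
\end{lemma}

\begin{proof}
We have $\fm Z^{(0)}-\fm B^\perp=\fm A*\fm X_*$, and $\fm P'_j*\fm B^\perp=0$ for all $j$. Each step therefore multiplies $\fm Z-\fm B^\perp$ by some $\fm I-\fm P_j'$. Apply Theorem~\ref{thm:main} on $\ran(\fm A)$.
\end{proof}

\begin{theorem}[Linear convergence of TPBEK]\label{thm:ext}
Let $T_*=\max\{T_r,T_c\}$. For every system \eqref{eq:system}, consistent or not, and all $t\ge0$,
\[
\|\fm X^{(t)}-\fm X_*\|_F\le2(t+1)\,\kappa\,e^{-t/(2T_*)}\|\fm X_*\|_F .
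\]
If the system is consistent and the $\fm Z$-iterates are replaced by zero, then $\|\fm X^{(t)}-\fm X_*\|_F^2\le2e^{-t/T_r}\|\fm X_*\|_F^2$.
\end{theorem}

\begin{proof}
The last statement is Theorem~\ref{thm:main} on $\ran(\fm A^\top)$. For the first, put $\fm Y^{(t)}=\fm A^\dagger*(\fm B-\fm Z^{(t)})$. By Lemma~\ref{lem:z},
\[
\fm B-\fm Z^{(t)}=\fm A*\fm Y^{(t)},\qquad \fm Y^{(t)}-\fm X_*=-\fm A^\dagger*(\fm Z^{(t)}-\fm B^\perp).
\]
Moreover, $\fm Z^{(t)}-\fm Z^{(t+1)}$ is an orthogonal projection of $\fm Z^{(t)}-\fm B^\perp$. Consequently,
\begin{equation}\label{eq:y}
\max\bigl\{\|\fm Y^{(t)}-\fm X_*\|_F,\ \|\fm Y^{(t)}-\fm Y^{(t+1)}\|_F\bigr\}\le\sqrt2\,\kappa\,e^{-t/(2T_*)}\|\fm X_*\|_F .
\end{equation}
Write $w=\omega^{(m)}$, and let $Q_i$ be multiplication by $\fm I-\fm P_i$ on $\ran(\fm A^\top)$. The $\fm X$-update reads $\fm X^{(t)}-\fm Y^{(t)}=Q_{w_t}(\fm X^{(t-1)}-\fm Y^{(t)})$. Since $\fm X^{(0)}=\fm Y^{(0)}=0$,
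\[
\fm X^{(t)}-\fm Y^{(t)}=\sum_{s=1}^tQ_{w_t}\cdots Q_{w_s}\bigl(\fm Y^{(s-1)}-\fm Y^{(s)}\bigr).
\]
By Theorem~\ref{thm:main} and \eqref{eq:y}, each term has norm at most $2\kappa e^{-t/(2T_*)}\|\fm X_*\|_F$. Adding the bound \eqref{eq:y} for $\fm Y^{(t)}-\fm X_*$ completes the proof.
\end{proof}

The factor $4^k$ in $\Lambda(m)$ is the price of the palindromes. It can be avoided by pulling the iterate slightly back towards stored iterates, a nested form of Krasnosel'ski\u{\i}--Mann averaging. Let $\theta=2b/(2b+1)$. For a position $p$, and for a dyadic interval $I$ with left half $I_0$ and right half $I_1$, define
\[
S_{\{p\}}=Q_{u_p},\qquad S_I=(1-\theta)\,\Id+\theta\,S_{I_1}S_{I_0}.
\]
Evaluating $S_I$ takes $|I|$ block steps, in the order of the table, and at most $2b$ stored vectors.

\begin{theorem}[Polylogarithmic overhead with stored iterates]\label{thm:check}
Let $R=R(m,\lambda,L)$ be as in Lemma~\ref{lem:avg}, and let $I=\{0,\dots,Rq-1\}$. For every $(\lambda,L)$-family, $n$ applications of $S_I$ use $t=nRq$ block steps and satisfy
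\[
\|S_I^n\|^2\le\exp\Bigl(-\frac t{21600\,b^4\,\tau_L}\Bigr).
\]
\end{theorem}

\begin{proof}
Consider the evaluation of $S_Ix$. For each dyadic $G\subseteq I$, let $x_G$ and $x_G^+$ be the input and output of $S_G$, and put $d_G=\|x_G\|^2-\|x_G^+\|^2\ge0$. If $|G|>1$, expanding the squared norm of a convex combination gives
\[
d_G=\theta\,(d_{G_0}+d_{G_1})+\frac1{2b}\|x_G-x_G^+\|^2 .
\]
This has two consequences. First, $\|x_G-x_G^+\|^2\le2b\,d_G$, which also holds for singletons by Lemma~\ref{lem:psd}. Second, the sum of $d_{G'}$ over any disjoint dyadic intervals $G'\subseteq G$ is at most $\theta^{-2b}d_G\le3d_G$.

Put $y_p=x^+_{\{p\}}$. For $p\in G$, the vector $y_p-x_G$ is a sum of displacements $x^+_{G'}-x_{G'}$ over at most $2b+1\le3b$ disjoint intervals. These are $\{p\}$ and the left halves that are skipped when descending from $G$ to $\{p\}$. Hence
\[
\|y_p-x_G\|^2\le3b\cdot2b\cdot3d_G=18b^2d_G,\qquad \diam(G)^2\le72b^2d_G .
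\]
So (a) and (c) of Lemma~\ref{lem:avg} hold with $\Delta=216b^2d_I$. By Lemma~\ref{lem:psd}, the sum in (b) is at most $3d_I\le\Delta$. It follows that $\|S_I\|^2\le1-1/(216b^2\Gamma)$, and \eqref{eq:cost} gives the claim.
\end{proof}

\begin{remark}
Definition~\ref{def:family} does not require projectors. Theorems~\ref{thm:main} and~\ref{thm:check} therefore also cover pseudoinverse-free steps on nonzero blocks, where $M_i$ is multiplication by $\fm A_{J_i,:,:}^\top*\fm A_{J_i,:,:}/\|\fm A_{J_i,:,:}\|_2^2$ and $\lambda$ is the gap of these operators. The bound $\tau_L\le mL/\lambda$ shows that the order is also within $m^{o(1)}$ of the usual bound for the optimally relaxed simultaneous (Cimmino) iteration.
\end{remark}

\begin{remark}
No dimension enters Theorem~\ref{thm:main}. It applies to block Gauss--Seidel on a positive definite system, whose steps are orthogonal projections in the energy norm. It also applies to a Gibbs sampler on $m$ sites, where $Q_i$ is conditional expectation given all sites but $i$, acting on functions of mean zero. If the random scan has relaxation time $t_{\rm rel}=m/\lambda$, then the deterministic scan $\omega^{(m)}$ contracts the $L^2$ norm by a constant factor within $m^{o(1)}\max\{t_{\rm rel},\,m\sqrt{t_{\rm rel}}\}$ updates. The general bound for the cyclic scan is $O(m^2t_{\rm rel})$ \cite{GM}.
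\end{remark}

\section{Worst-case examples}\label{sec:ex}

We now show that $\tau(m,\lambda)$ cannot be improved. The examples are exact constructions, and no numerical experiments are reported. All systems here are consistent.

\begin{definition}
A \emph{convex method with order} $w=w_1\dots w_T$ starts by storing $\fm X^{(0)}=0$. At step $t$ it forms any convex combination of the stored iterates, projects it onto the solution set of block $w_t$, and stores the result. Its output $\fm X$ is a convex combination of stored iterates. An \emph{affine method} may use affine combinations throughout.
\end{definition}

Plain block Kaczmarz, and the method of Theorem~\ref{thm:check} applied to the block projectors, are convex methods. Over-relaxation and momentum give affine methods. The errors undergo the same combinations as the iterates, so the examples are described in terms of errors.

\begin{theorem}[Lower bounds]\label{thm:lower}
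Let $m\ge2$ and $T\ge1$. In each case below there is a real tensor, partitioned into $m$ row blocks with row gap at least $\lambda$, such that every word $w$ of length $T$ has a consistent right-hand side with $\fm X_*\neq0$ for which the following holds.
\begin{enumerate}
\item[\rm(i)] If $0<\lambda\le m/32$, every convex method with order $w$ satisfies
\[
\|\fm X-\fm X_*\|_F^2\ge\exp\Bigl(-\frac{34\,T}{\tau(m,\lambda)}\Bigr)\|\fm X_*\|_F^2 .
\]
If also $\lambda\ge1/m$, so does every affine method. Each block has at most $3T/m+1$ slices.
\item[\rm(ii)] If $m^{-2}\le\lambda\le m/256$ and $T\le m^{4/3}\lambda^{-1/3}/40$, every affine method with order $w$ satisfies $\|\fm X-\fm X_*\|_F^2>\frac12\|\fm X_*\|_F^2$. Each block is a single slice.
\end{enumerate}
One can take $N_3\le2m^T+1$. If the tensor may depend on $w$, one can take $N_3=1$.
\end{theorem}

The proof uses two matrix examples. In both, $\mu=\lfloor m/2\rfloor\ge m/3$.

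\begin{example}[\textbf{Nearly parallel pairs}]\label{ex:pairs}
Let $0<\lambda\le1/2$, and take unit vectors $a,a'\in\R^2$ with $\ip a{a'}=1-\lambda$. The space is an orthogonal sum of $\mu$ planes. Each plane carries two one-row blocks, normal to $a$ and to $a'$. If $m$ is odd, the last block repeats a row. In each plane the two projectors have a sum with eigenvalues $\lambda$ and $2-\lambda$, so the gap is at least $\lambda$.

Let the initial error $x^0$ be $(a+a')/2$ in every plane. Suppose that $n_c$ steps have used plane $c$. Then the component of every stored error in that plane has the form
\[
\beta a+\beta'a',\qquad \beta,\beta'\ge0,\quad \beta+\beta'\ge(1-\lambda)^{n_c}.
\]
Indeed, convex combinations preserve this form, and projection onto the line through $a$ gives $(\beta+(1-\lambda)\beta')a$, and similarly for $a'$. Such a component has norm at least $(\beta+\beta')\|a+a'\|/2$. By Jensen's inequality and $1-\lambda\ge e^{-2\lambda}$, the final error $x$ of any convex method satisfies
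\[
\frac{\|x\|^2}{\|x^0\|^2}\ge\frac1\mu\sum_c(1-\lambda)^{2n_c}\ge(1-\lambda)^{2T/\mu}\ge e^{-12\lambda T/m}.
\]
Neither the system nor $x^0$ depends on the order. The bound therefore also applies to greedy selection, whose worst case for $\lambda\le1/2$ is thus $\Theta(m/\lambda)$ steps per constant factor.
\end{example}

\begin{example}[\textbf{A chain with a moving cut}, after \cite{WS}]\label{ex:chain}
Split $w$ into $n$ consecutive, possibly empty, \emph{phases} of length at most $\mu$, and let $0<\zeta<1$. Work in the $n$-dimensional space
\[
\mathbb V=\{x\in\ell^2:\ x_j=\zeta x_{j-1}\text{ for all }j>n\}.
\]
The rows are the functionals $f_1(x)=x_1$ and $f_j(x)=x_j-\zeta x_{j-1}$ for $2\le j\le n$. Since the shift on $\ell^2$ is an isometry,
\[
(1-\zeta)^2\|x\|^2\le\sum_{j=1}^nf_j(x)^2\le4\|x\|^2\qquad(x\in\mathbb V).
\]
Suppose that each $f_j$ is placed in at least $g$ blocks, \emph{none of which is used in phase $j$}. Let $P_i$ be the projector of block $i$. Each row $f_j$ of that block satisfies $f_j(x)=f_j(P_ix)$, so these rows contribute at most $4\|P_ix\|^2$ to the sum above. Summing over the blocks gives
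\begin{equation}\label{eq:gap}
\sum_iP_i\succeq\frac{g(1-\zeta)^2}4\,\Id .
\end{equation}

Let the initial error be $x^0=(1,\zeta,\zeta^2,\dots)$. We claim that, until the end of phase $j$, all stored errors agree with $x^0$ in the coordinates $j,j+1,\dots$. By induction this holds when phase $j$ begins, and affine combinations preserve it.

Split $\mathbb V$ orthogonally into the sequences supported before $j$ and those supported from $j$ on. The rows $f_1,\dots,f_{j-1}$ involve only the first part, and $f_{j+1},\dots,f_n$ involve only the second. A block used in phase $j$ omits $f_j$, so its projector respects this splitting. The second part of $x^0$ is annihilated by $f_{j+1},\dots,f_n$ and is therefore left unchanged. This proves the claim. Hence the final error $x$ of any affine method satisfies
\begin{equation}\label{eq:tail}
\|x\|^2\ge\zeta^{2(n-1)}\|x^0\|^2 .
\end{equation}
\end{example}

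\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first construct a matrix for each word $w$.

(i) If $\lambda<1/m$, use Example~\ref{ex:pairs}. Otherwise use Example~\ref{ex:chain} with $n=\lceil T/\mu\rceil$ and $1-\zeta=\sqrt{8\lambda/m}\le1/2$. Put $f_j$ in every block not used in phase $j$, and pad each block to $n$ rows with zero rows. Then $g\ge m/2$, so the gap is at least $\lambda$ by \eqref{eq:gap}. Since $n-1\le3T/m$ and $\zeta\ge e^{-2(1-\zeta)}$,
\[
\zeta^{2(n-1)}\ge\exp\bigl(-12\sqrt8\;T\sqrt\lambda/m^{3/2}\bigr)\ge\exp\bigl(-34\,T/\tau(m,\lambda)\bigr).
\]
Now apply \eqref{eq:tail}.

(ii) Use Example~\ref{ex:chain} with
\[
n=\bigl\lfloor(m/(256\lambda))^{1/3}\bigr\rfloor,\qquad \zeta=1-\frac1{4n},\qquad g=\Bigl\lfloor\frac m{2n}\Bigr\rfloor .
\]
The hypotheses give $1\le n\le m/2$, $g\ge m/(4n)$ and $T\le n\mu$. For $j=1,\dots,n$ in turn, assign $f_j$ to $g$ unassigned blocks that are not used in phase $j$. This is possible because $\mu+ng\le m$. Give the remaining blocks, of which there are at least $m/2$, a common row in one new orthogonal direction. The gap is then at least $\min\{m/2,\,m/(256n^3)\}\ge\lambda$. Also $\zeta^{2(n-1)}\ge1-(n-1)/(2n)>1/2$, and \eqref{eq:tail} applies.

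It remains to combine the words. In each case, the $W=m^T$ matrices $A^{(1)},\dots,A^{(W)}$ just constructed have a common size and a common partition. Let $N_3=2W+1$. By Fact~1 there is a real tensor with Fourier slices
\[
\widehat A_0=A^{(1)},\qquad \widehat A_\ell=\widehat A_{-\ell}=A^{(\ell)}\quad(\ell\in[W]).
\]
Its block projectors act on each Fourier slice separately, so its row gap is at least $\lambda$. For the $\ell$-th word, let $\fm X_*$ have the Fourier slice $-x^0$ at $\pm\ell$ and zero elsewhere, and put $\fm B=\fm A*\fm X_*$. In these two slices the error evolves as in the matrix example, and in the others it stays zero.
\end{proof}

\section{Conclusion}\label{sec:concl}

For $m$ blocks of unrestricted size and gap $\lambda\le m/32$, the best predefined order needs
\[
m^{o(1)}\max\bigl\{m/\lambda,\ m^{3/2}/\sqrt\lambda\bigr\}\log(1/\varepsilon)
\]
block projections, in the worst case over consistent tensor systems, to reach relative squared error $\varepsilon\le1/2$. One explicit order attains this bound for all $\lambda$ at once. When $\lambda\le1/m$, neither residual evaluations nor randomness improve the worst case by more than $m^{o(1)}$. When $m\lambda$ is at least a fixed power of $m$, greedy selection has a polynomial advantage over every predefined order.

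The following questions remain open.
\begin{enumerate}
\item \textbf{Single slices.} For one-slice blocks and constant $\lambda$, we only know that the optimal number of steps to halve the squared error lies between $\Omega(m^{4/3})$ and $m^{3/2+o(1)}$.
\item \textbf{The subpolynomial factor.} We do not know whether plain projections, without stored iterates, can achieve a polylogarithmic overhead.
\item \textbf{The upper spectral bound.} We have not shown that the dependence of Theorem~\ref{thm:main} on $L$ is optimal when $1\ll L\ll m$.
\end{enumerate}

\begin{thebibliography}{99}\small

\bibitem{Bennett} C.~H. Bennett, Time/space trade-offs for reversible computation, \emph{SIAM J. Comput.} 18 (1989).

\bibitem{GM} J.~Gaitonde and E.~Mossel, Comparison theorems for the mixing times of systematic and random scan dynamics, arXiv preprint (2024).

\bibitem{GO} M.~Griebel and P.~Oswald, Greedy and randomized versions of the multiplicative Schwarz method, \emph{Linear Algebra Appl.} 437 (2012).

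\bibitem{HM} G.~T. Herman and L.~B. Meyer, Algebraic reconstruction techniques can be made computationally efficient, \emph{IEEE Trans. Med. Imaging} 12 (1993).

\bibitem{HZ} G.-X. Huang and S.-Y. Zhong, Tensor randomized extended Kaczmarz methods for large inconsistent tensor linear equations with t-product, \emph{Numer. Algorithms} 96 (2024).

\bibitem{KL} K.~Khodjasteh and D.~A. Lidar, Fault-tolerant quantum dynamical decoupling, \emph{Phys. Rev. Lett.} 95 (2005).

\bibitem{KM} M.~E. Kilmer and C.~D. Martin, Factorization strategies for third-order tensors, \emph{Linear Algebra Appl.} 435 (2011).

\bibitem{MM} A.~Ma and D.~Molitor, Randomized Kaczmarz for tensor linear systems, \emph{BIT Numer. Math.} 62 (2022).

\bibitem{MT} J.~Mabiala and L.~Tondji, A tensor greedy double-block extended Kaczmarz method for inconsistent tensor linear systems under the t-product, arXiv:2608.21705 (2026).

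\bibitem{NT} D.~Needell and J.~A. Tropp, Paved with good intentions: analysis of a randomized block Kaczmarz method, \emph{Linear Algebra Appl.} 441 (2014).

\bibitem{NZZ} D.~Needell, R.~Zhao and A.~Zouzias, Randomized block Kaczmarz method with projection for solving least squares, \emph{Linear Algebra Appl.} 484 (2015).

\bibitem{OZ15} P.~Oswald and W.~Zhou, Convergence analysis for Kaczmarz-type methods in a Hilbert space framework, \emph{Linear Algebra Appl.} 478 (2015).

\bibitem{OZ17} P.~Oswald and W.~Zhou, Random reordering in SOR-type methods, \emph{Numer. Math.} 135 (2017).

\bibitem{Sakai} M.~Sakai, Strong convergence of infinite products of orthogonal projections in Hilbert space, \emph{Appl. Anal.} 59 (1995).

\bibitem{SV} T.~Strohmer and R.~Vershynin, A randomized Kaczmarz algorithm with exponential convergence, \emph{J. Fourier Anal. Appl.} 15 (2009).

\bibitem{SY} R.~Sun and Y.~Ye, Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version, \emph{Math. Program.} 185 (2021).

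\bibitem{WS} B.~Woodworth and N.~Srebro, Tight complexity bounds for optimizing composite objectives, \emph{Adv. Neural Inf. Process. Syst.} 29 (2016).

\bibitem{XXS} P.~Xiao, Z.~Xiao and R.~Sun, Two symmetrized coordinate descent methods can be $O(n^2)$ times slower than the randomized version, \emph{SIAM J. Optim.} 31 (2021).

\bibitem{YD} R.~Yu and J.~Diakonikolas, Tight convergence bounds for the classical Kaczmarz method, arXiv:2609.32034 (2026).

\bibitem{ZF} A.~Zouzias and N.~M. Freris, Randomized extended Kaczmarz for solving least squares, \emph{SIAM J. Matrix Anal. Appl.} 34 (2013).

\end{thebibliography}

\end{document}
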